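# ON THE NUMBER OF PIVOTS OF DANTZIG'S QUADRATIC SIMPLEX METHOD UNDER EVERY ENTERING RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\epsilon>0$ we construct nondegenerate strictly convex quadratic programs in at most $n$ nonnegative variables on which Dantzig's simplex method, started from a prescribed feasible basis, needs $\Omega(n^{2-\epsilon})$ pivots under every entering rule. More generally, the worst-case length of a shortest run has the same growth exponent as distances in a purely combinatorial abstraction. Consequently, a rule that needs only polynomially many pivots in $n$ from every feasible basis would prove the combinatorial polynomial Hirsch conjecture. The prescribed start is essential: from the origin, some run always has at most $n$ pivots.

**Keywords.** Simplex methods, convex quadratic programs, number of pivots, lower bounds, Hirsch conjecture, connected layer families

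## 1. Introduction

The simplex method of Dantzig [3] and van de Panne and Whinston [18], called the DvPW algorithm in [9], solves the quadratic program (QP)

$$\underset{z\in\mathbb R^n_+}{\textbf{minimize}}\quad f(z)\triangleq \tfrac12 z^\top Mz+q^\top z. \tag{1}$$

Throughout, $M$ is symmetric positive definite. The algorithm may start from any feasible basis. Each major cycle brings in one variable with a negative reduced cost, and on a nondegenerate problem this choice is the only freedom.

For the most negative choice, Han, Zhang and Pang [9] bound the number of major cycles by $1+8(n\gamma_{\rm qp}/\delta_{\rm qp})^2\operatorname{cond}(M)$, where $\gamma_{\rm qp}$ and $\delta_{\rm qp}$ are the largest and smallest positive components of feasible basic solutions. Their wider aim is a count that depends only on the dimension. We ask how small such a count can be when the entering variables are chosen in the best possible way.

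Let $D(n)$ be the largest number of major cycles in a shortest run, taken over all nondegenerate problems (1) with at most $n$ variables and all feasible starting bases. A lower bound on $D(n)$ applies to every rule, including rules that are randomized or know the optimal solution.

**Particular rules:** The analysis in [9] descends from Ye [19] and Kitahara and Mizuno [12]. Fujishige, Kitahara and Végh [8] give a bound in terms of circuit imbalance for the Lawson–Hanson algorithm [14], which is the same iteration written for least-squares data. On the negative side, De Loera, Haddock and Rademacher [4] show that Wolfe's closely related minimum-norm-point method is exponential under the minimum-norm insertion rule. Disser and Mosis [6] show that Wolfe's method generalizes the linear simplex method, and they obtain a lower bound for the usual Lawson–Hanson rule.

**All rules:** For linear programs (LPs), the counterpart of $D(n)$ is the monotone diameter of polyhedra. Todd [17] and Santos [15] refuted the monotone and the undirected Hirsch conjectures, but their lower bounds are linear. Exponential bounds that hold for every rule are known for active-set methods on nonconvex problems, namely polynomial optimization on a cube [5] and convex quadratic maximization [1]. We know of no earlier superlinear lower bound on $D(n)$.

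**Abstractions:** The quasi-polynomial diameter bounds of Kalai and Kleitman [10, 11] use almost no geometry. They hold for set systems called connected layer families, which can have $\Omega(k^2/\log k)$ layers on $k$ elements [7]. The combinatorial polynomial Hirsch conjecture, studied in the Polymath 3 project (see [16]), asserts that the number of layers is polynomial in $k$. One might hope that geometry makes a real pivoting method much faster than such abstractions allow. For the DvPW algorithm we show that it does not improve the exponent.

**The role of the minor cycles:** A linear simplex pivot removes one variable from the basis, whereas a major cycle can remove many. A single major cycle can therefore return a whole subproblem to its starting basis. We use this to replace a variable by an LP that must be solved again whenever the variable re-enters.

**Goals of this paper:** Let $A(k)$ be the largest distance to the last node in the directed abstraction on $k$ elements defined in Section 2. This abstraction contains the connected layer families.

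• We realize the abstraction by an LP in which only the pivots of $k$ marked variables are counted (Proposition 2).

• We show that $D(n)\le A(n)$, and that for each $s>1$ either $A(k)=O(k^s)$ or $D(n)=\Omega(n^s)$ (Theorem 1). Thus $D$ is polynomially bounded if and only if $A$ is.

• We deduce that $D(n)=\Omega(n^{2-\epsilon})$ for every $\epsilon>0$ (Theorem 2), while $D(n)\le n^{O(\log n)}$.

These bounds are in terms of the dimension. Our instances are rational, but we do not bound their encoding length. The lower bounds concern a prescribed starting basis, and Proposition 4 shows that this is unavoidable.

Some ingredients have precedents. Solving a subproblem repeatedly is the principle behind [13, 4]. Reading edges from the normal cones of parallel cross-sections is familiar from Santos's prismatoids [15]. The imitation of linear pivots by a quadratic method is the theme of [6].

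## 2. Set Graphs and an Associated LP

We write $[k]\triangleq\{1,\dots,k\}$. The vector $\mathbf 1_K$ is the indicator of a set $K$, $\mathbf 1_i$ is a unit vector, and $\mathbf 1$ is the vector of ones.

A *set graph on $k$ elements* is a list $S_1,\dots,S_N$ of distinct subsets of $[k]$, together with arcs that all point forward in the list, such that

$$\text{for all } r<r' \text{ there is an arc } r\to r'' \text{ with } S_{r''}\supseteq S_r\cap S_{r'}. \tag{2}$$

One should think of $S_r$ as a set of nonbasic variables and of the list as sorted by objective value. By (2), node $N$ is reachable from every node. Let $d_r$ be the distance from $r$ to $N$, and let $A(k)$ be the largest $d_r$ in any set graph on $k$ elements.

A *connected layer family* is a sequence of disjoint nonempty families of subsets of $[k]$, called layers, with the following property. For any two of the sets, every layer between them has a set containing their intersection. List the sets layer by layer, and join each set to all later sets in its own layer and the next. This gives a set graph, so there are at most $A(k)+1$ layers.

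**Proposition 1.** $A(k)=\Omega(k^2/\log k)$ and $A(k)\le k^{O(\log k)}$.

*Proof.* Eisenbrand, Hähnle, Razborov and Rothvoß [7] construct connected layer families of $(k/4)$-subsets of $[k]$ with $\Omega(k^2/\log k)$ layers. This gives the lower bound.

For the upper bound we adapt the argument of [10, 11]. Fix a starting node, and let $\mathcal B_t$ be the set of nodes within distance $t$ of it. Suppose that $\mathcal B_t$ omits $N$ and that its sets use at most $k/2$ elements. Add arcs from each node at distance exactly $t$ to all later nodes of $\mathcal B_t$. This makes $\mathcal B_t$ a set graph whose last node is at distance $t$ from the start. Hence $t\le A(\lfloor k/2\rfloor)$.

So within $A(\lfloor k/2\rfloor)+1$ steps we can reach either $N$ or any one of more than $k/2$ elements. In the latter case, go to the one among these elements whose last occurrence is latest. The nodes containing it form a set graph on the other $k-1$ elements, so we reach the last of them in at most $A(k-1)$ steps. After one more step, fewer than $k/2$ elements occur in the rest of the list. Therefore
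$$A(k)\le A(k-1)+2A(\lfloor k/2\rfloor)+2.$$
With $A(0)=0$, this gives $A(k)\le 2k\,(A(\lfloor k/2\rfloor)+1)$, and the bound follows. □

A *$k$-gadget of length $B$* consists of the following rational data:

• a polyhedron $P=\{u\in\mathbb R^m_+ : Cu=Cu^0\}$ of dimension at least two, where $C$ has full row rank, all feasible bases are nondegenerate, and $u^0$ is a vertex;

• vectors $e>0$ and $\gamma$ with $Ce=0$ and $\gamma^\top e=1$, such that $\gamma^\top u$ is nonconstant on every edge;

• $k$ *marked* variables, such that every simplex run that maximizes $\gamma^\top u$ from $u^0$ enters marked variables at least $B$ times before it selects an unbounded edge.

The number $m$ may be very large compared with $k$. It will affect only constant factors.

**Proposition 2.** For every $k\ge1$ there is a $k$-gadget of length $(A(k)-k)/2$.

*Proof.* Take a set graph attaining $A(k)$. Give its nodes distinct *ranks* $\pi(r)\in[N]$ such that $\pi(r)<\pi(r')$ implies $d_r\ge d_{r'}$. Let $a^r\in\{0,1\}^{k+1}$ be the indicator of $[k+1]\setminus S_r$.

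*Step 1: a polyhedron with levels.* Divide the levels $l=1,\dots,L$, where $L\triangleq N(kN+1)$, into $N$ consecutive blocks of $kN+1$ levels. In block $j$, the nodes $r\ge j$ are *alive*. Put
$$\Lambda_1\triangleq k+2,\qquad \Lambda_{l+1}\triangleq3\Lambda_l^N,\qquad R\triangleq2\Lambda_L^N.$$
For each node $r$ alive at level $l$, define the point
$$\langle l,r\rangle\triangleq\big(\Lambda_l^{\pi(r)}a^r,\ l\big)\in\mathbb R^{k+1}\times\mathbb R.$$
We denote the coordinates by $(y,h)$. Let $P_0$ be the convex hull of these points plus the cone generated by $(R\mathbf 1,1)$ and the vectors $(\mathbf 1_i,0)$, $i\in[k+1]$. The region between levels $l$ and $l+1$ is *slab* $l$.

Every face of $P_0$ is the set of minimizers of some $c^\top y-\mu h$ with $c\ge0$. Let $m_l$ be the least value of $c^\top y$ among the points $\langle l,r\rangle$, and let $\Delta_l\triangleq m_{l+1}-m_l$. Since $m_{l+1}\ge3m_l\ge0$, we have $\Delta_{l+1}\ge2\Delta_l\ge0$.

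If the face contains points $\langle l,r\rangle$ and $\langle l',r'\rangle$ with $l<l'$, it follows that $\Delta_l=\dots=\Delta_{l'-1}=\mu$. When $l'\ge l+2$, this forces $\mu=m_l=0$. There are two consequences.

(a) A bounded edge has $c>0$ and hence $m_l>0$. It therefore lies in one level or crosses exactly one slab.

(b) A facet that contains edges crossing two different slabs lies in a hyperplane $y_i=0$ with $i\le k$.

We maximize $h-\mathbf 1^\top y/(2R(k+1))$, starting from the point of rank 1 at level 1. Within a level, $\mathbf 1^\top y$ increases strictly with the rank, so this point is a vertex. For the same reason, an improving edge within a level lowers the rank. An edge crossing a slab is improving exactly in the upward direction.

An improving unbounded edge has direction $(R\mathbf 1,1)$. For such an edge $\mu=R\,\mathbf 1^\top c>\Delta_l$ for all $l$, so it starts at level $L$. Thus every run crosses each slab exactly once.

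*Step 2: crossing a slab.* Consider an edge from $\langle l,r\rangle$ to $\langle l+1,r'\rangle$, with its vector $c>0$. Node $r'$ is alive at level $l$, so minimality at that level gives $c^\top a^r\le\Lambda_l^Nc^\top a^{r'}$.

Let $r''$ be any node alive at level $l+1$ with $S_{r''}\supseteq S_r\cap S_{r'}$. Then $a^{r''}\le a^r+a^{r'}$, and hence
$$c^\top a^{r''}\le(\Lambda_l^N+1)\,c^\top a^{r'}<\Lambda_{l+1}\,c^\top a^{r'}.$$
Minimality at level $l+1$ now implies $\pi(r')\le\pi(r'')$.

If $r$ is still alive, we take $r''=r$ and see that the rank does not increase. Otherwise the slab separates blocks $r$ and $r+1$, and $r<r'$. We then take $r''$ from (2) and obtain $d_{r'}\ge d_{r''}\ge d_r-1$.

*Step 3: perturbation.* We remove degeneracy in a way that keeps selected coordinates at zero. Describe $P_0$ by the $k$ marked inequalities $y_i\ge0$, $i\in[k]$, and one unmarked inequality for each remaining facet. Assign to slab $l$ the index $i(l)\in[k]$ congruent to $l$ modulo $k$, and let $\eta>0$ be a small rational number.

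If an unmarked inequality $c^\top y-\mu h\ge b$ is tight on an edge crossing slab $l$, replace $b$ by $b-\eta c_{i(l)}$. By (b), this is well defined. Then lower every unmarked right-hand side by a generic rational amount in $(0,\eta^2)$. The marked normals are linearly independent, so each vertex of the resulting polyhedron $P_\eta$ has exactly $k+2$ tight inequalities.

For small $\eta$, undoing the perturbation maps each vertex of $P_\eta$ to a nearby vertex of $P_0$. It maps each edge to a vertex or to a parallel edge. Perturb the objective slightly so that it is nonconstant on the edges of $P_\eta$ and keeps its signs on the edges of $P_0$. Start at a vertex that maps to the starting vertex of $P_0$. Every run on $P_\eta$ then maps to a run on $P_0$.

Suppose that an edge of $P_\eta$ maps to an edge $E$ crossing slab $l$, and that $y_i=0$ on $E$ for $i=i(l)$. We claim that $y_i=0$ on the perturbed edge too. Otherwise, each of its defining inequalities is either marked with an index other than $i$, or unmarked and tight on $E$. Its line is then the line of $E$ translated by $-\eta\mathbf 1_i+O(\eta^2)$. On that line $y_i<0$, which is impossible.

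*Step 4: counting.* Inside a block the rank never increases, so the node changes at most $N-1$ times. Split the $kN$ slabs of block $j$ into $N$ groups of $k$ consecutive slabs. The run crosses some group without changing its node. Call this node $r_j$.

By Step 3, each $y_i$ with $i\in S_{r_j}$ is nonbasic at some time in this group. Each $y_i$ with $i\notin S_{r_j}$ is positive throughout the group. Hence marked variables enter at least
$$T\triangleq\sum_{j<N}|S_{r_j}\setminus S_{r_{j+1}}|$$
times.

Now $d_{r_1}=A(k)$ and $r_N=N$, and Step 2 gives $d_{r_{j+1}}\ge d_{r_j}-1$. So $S_{r_j}\neq S_{r_{j+1}}$ for at least $A(k)$ values of $j$. Since $\sum_{j<N}|S_{r_{j+1}}\setminus S_{r_j}|\le T+k$, we get $2T+k\ge A(k)$.

Finally, take the slacks of the inequalities as the variables $u$. Choose a rational direction in the interior of the recession cone, close to $(R\mathbf 1,1)$. It strictly increases every slack and the objective. After normalization it gives $e$. □

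## 3. Nonnegatively Constrained Strictly Convex QPs

Let $w\triangleq q+Mz$. Problem (1) is *nondegenerate* if every solution $(z,w)$ of this equation has at most $n$ zero components. For fixed $M$, this excludes only finitely many proper subspaces of vectors $q$.

For $\alpha\subseteq[n]$, the *basic solution* $z^\alpha$ is defined by $w_\alpha=0$ and $z_i=0$ for $i\notin\alpha$. The basis $\alpha$ is *feasible* if $z^\alpha\ge0$. Under nondegeneracy, $z^\alpha$ is then positive on $\alpha$, and $w$ is nonzero off $\alpha$.

A *major cycle* of the DvPW algorithm [2, Algorithm 4.2.11] starts at a feasible basis and selects an index $r\notin\alpha$ with $w_r<0$. It increases $z_r$ while keeping $w_\alpha=0$ and the other nonbasic variables at zero. Whenever a variable in $\alpha$ reaches zero, its index is deleted from $\alpha$ and the increase continues. When $w_r$ reaches zero, $r$ joins $\alpha$ and the cycle ends.

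The objective decreases strictly along this polygonal path, and each piece heads towards $z^{\alpha\cup\{r\}}$ for the current $\alpha$. A *run* is a sequence of major cycles ending at the optimum. A run with $T$ major cycles has between $T$ and $2T+n$ pivots.

The first lemma will identify limits of major cycles.

**Lemma 1** (Recognizing a major cycle)**.** Let (1) be nondegenerate, let $\alpha$ be feasible, and let $r\notin\alpha$. Consider a path that starts at $z^\alpha$ and consists of pieces, possibly of length zero, labelled by sets $\alpha=\alpha_1\supset\alpha_2\supset\cdots$. Suppose that:

• on piece $j$, we have $w=0$ on $\alpha_j$ and $z=0$ off $\alpha_j\cup\{r\}$;

• each transition deletes one index whose variable is zero at that point;

• $z\ge0$, $w_r\le0$, $z_r$ is nondecreasing, and $w_r=0$ at the end.

Then the path is the major cycle in which $r$ enters.

*Proof.* Piece $j$ lies on a line, parametrized by $z_r$, on which $n-1$ components of $(z,w)$ vanish. One more vanishes at the start of the piece: either $z_r$, or $w_i$ for the index $i$ just deleted. By nondegeneracy, $-w_r$ and the variables in $\alpha_j$ are positive there. They are affine on the line and stay nonnegative on the piece. The piece therefore ends at the first point where one of them vanishes, and only one vanishes at that point. □

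**Lemma 2** (Upper bound)**.** $D(n)\le A(n)$.

*Proof.* List the complements $S_r$ of the feasible bases by nonincreasing objective value, and take the major cycles as arcs. Let $r<r'$. The two basic solutions are distinct points of the face on which $z=0$ on $S_r\cap S_{r'}$. By strict convexity, the earlier one does not minimize $f$ on this face. So some index outside $S_r\cap S_{r'}$ can enter, and the resulting arc satisfies (2). □

Give each variable a weight $\omega_i\ge0$. The *cost* of a QP with a starting basis is the least total weight of the entering variables over all runs.

**Lemma 3** (Substitution)**.** Let $Q$ be a rational nondegenerate problem (1) with a feasible starting basis $\alpha_0$ and weights $\omega$, and let $p\in[n]$. Take a $k$-gadget of length $B$ with $m$ variables, and numbers $a,b\ge0$ such that
$$\omega_p\le\min\{2a,\ Bb\}.$$
Then there is a rational nondegenerate problem $Q'$ of the form (1), with $m$ additional variables and a feasible starting basis, whose cost is at least that of $Q$. In $Q'$, the variable $z_p$ has weight $a$ and the other old variables keep their weights. The $k$ marked variables have weight $b$, and the other new variables have weight zero.

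The idea is that $z_p$ remains tiny until all the new variables are basic. When $z_p$ later falls to zero, the minor cycles return the gadget to its starting vertex. To make $z_p$ large again, a run must either solve the gadget or enter $z_p$ twice.

*Proof.* *Step 1: construction.* Let $z^0\triangleq z^{\alpha_0}$. Only finitely many points are feasible basic solutions or breakpoints of major cycles of $Q$. Let $\underline w>0$ be a lower bound on the nonzero values of $|w_p|$ at these points. Let $\overline w\ge\underline w$ exceed $|w_p|$ on the compact set $\{z\in\mathbb R^n:f(z)\le f(z^0)+1\}$.

After scaling the gadget polyhedron $P$, we may assume that
$$|\gamma^\top(x-u^0)|\le\underline w/4\quad\text{for every vertex }x. \tag{3}$$
Let $J_0$ be the basis of $u^0$ and let $K_0\triangleq[m]\setminus J_0$. We choose small positive rationals $\varepsilon,t_0,\eta,\tau$, in this order. Put
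$$\Pi\triangleq I-e\gamma^\top,\qquad H\triangleq\gamma\gamma^\top+\varepsilon\,\Pi^\top\Pi+\varepsilon^{-1}C^\top C,\qquad \hat u\triangleq u^0-\eta H^{-1}\mathbf 1_{K_0}.$$
Then $H$ is positive definite and $He=\gamma$. We require $\|\hat u-u^0\|<\varepsilon$. For a scalar $t$ and a vector $u$, define
$$g\triangleq H(u-\hat u-te),\qquad \varphi\triangleq-e^\top g=t-\gamma^\top(u-\hat u),$$
so that
$$g=\varepsilon^{-1}C^\top C(u-\hat u)+\varepsilon\,\Pi^\top\Pi(u-\hat u)-\varphi\gamma. \tag{4}$$

Let $J$ be a feasible basis of $P$ with vertex $x$. Let $j\notin J$ have edge direction $\delta$, normalized by $\delta_j=1$, and let $U$ exceed all coordinates of all vertices. Suppose that $u$ is supported on $J\cup\{j\}$, $g_J=0$, $|\varphi|\le\overline w$ and $0\le u_j\le U$. Then
$$u=x+u_j\delta+O(\varepsilon),\qquad g_j=-\varphi\,\gamma^\top\delta+O(\varepsilon). \tag{5}$$
The first estimate follows by multiplying the rows $J$ of (4) by $\varepsilon$, since $C_J$ is nonsingular. The second follows from $g_j=\delta^\top g$ and $C\delta=0$. The constants depend only on the gadget and $\overline w$. We fix $\varepsilon$ so small that these errors preserve the finitely many strict inequalities used in Step 4.

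For $J\supseteq J_0$, let $u^J(t)$ be the solution of $g_J=0$ supported on $J$. Along it $\varphi=\rho_Jt+\kappa_J$, where $\kappa_J$ is a constant and $\rho_J\ge0$ is the squared $H$-distance from $e$ to the vectors supported on $J$. For suitable $t_0$ and $\eta$, the following hold.

(R1) $\hat u+t_0e>0$.

(R2) If $J\supseteq J_0$ and $0\le t\le t_0$, then $u^J(t)$ is positive on $J_0$ and $|\varphi|<\underline w/2$.

(R3) If $J\supsetneq J_0$, then $u^J(0)$ has a negative component.

(R4) At $t=0$ and $u=u^{J_0}(0)$, the vector $g$ is positive on $K_0$.

For $t=\eta=0$ we have $u^J=u^0$ and $g=0$, so (R2) follows by continuity. Condition (R1) then holds for small $\eta$.

At $t=0$ and $u=u^0$ we have $g=\eta\mathbf 1_{K_0}$. This gives (R4) and shows that $u^0$ minimizes $\|u-\hat u\|_H$ over $u\ge0$. A nonnegative $u^J(0)$ minimizes the same norm over a subspace containing $u^0$, so it equals $u^0$. Then $g_J=0$ forces $J=J_0$, which proves (R3). All four conditions survive small changes in $\hat u$.

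The problem $Q'$ is to minimize
$$F(z,u)\triangleq f(z)+\frac{\tau}{2}\,\|u-\hat u-te\|_H^2,\qquad t\triangleq z_p/\tau,$$
over $(z,u)\ge0$. Its Hessian is positive definite. Its linear term is an invertible linear function of $(q,\hat u)$. We can therefore make $Q'$ nondegenerate by rational perturbations of $q$ and $\hat u$ that tend to zero with $\tau$. Its reduced costs are
$$\partial F/\partial z_i=w_i\ \ (i\ne p),\qquad \partial F/\partial z_p=w_p+\varphi,\qquad \nabla_uF=\tau g. \tag{6}$$

We write a basis of $Q'$ as a pair $(\alpha,J)$ of old and new indices. The starting basis is $(\alpha_0,[m])$ if $p\in\alpha_0$, and $(\alpha_0,J_0)$ otherwise. For small $\tau$ it is feasible and has value $f(z^0)+o(1)$.

At every point with no larger value, $|w_p|\le\overline w$ and the added term of $F$ is bounded. Hence $\tau u-z_pe=O(\sqrt\tau)$. Since $e>0$,
$$z_p=O(\sqrt\tau)\quad\text{whenever some }u_j=0. \tag{7}$$

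*Step 2: runs of $Q'$ induce runs of $Q$.* Call a feasible basis $(\alpha,J)$ *open* if $J=[m]$. In that case $p\in\alpha$ by (R3). The *shadow* of the basis is $\alpha$ if it is open, and $\alpha\setminus\{p\}$ otherwise.

We claim that, for small $\tau$, each major cycle of a run does one of two things. Either it changes the shadow by a major cycle of $Q$, or it preserves the shadow and keeps $z$ within $o(1)$ of the shadow's basic solution.

A cycle can follow only finitely many sequences of index sets. It therefore suffices to treat one sequence that occurs for values of $\tau$ tending to zero, and we may assume that the $z$-parts of its breakpoints converge. When all new variables are basic, $g=0$ and hence $w_p=0$. When one of them is zero, $z_p\to0$ by (7). So the initial point tends to the basic solution of the shadow, which is therefore feasible. There are three cases.

(i) *An old index $r\ne p$ enters.* The index $p$ can leave the shadow only when the first new variable vanishes, and then $z_p\to0$. The limit path, labelled by the shadows, satisfies the hypotheses of Lemma 1. It is the major cycle of $Q$ in which $r$ enters.

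(ii) *The index $p$ enters, or a new index $j$ enters while $p\notin\alpha$ or $J\cup\{j\}\neq[m]$.* Now $z_p\to0$ throughout the cycle. The limit path stays at its initial point, so no old variable other than $z_p$ can be deleted. The final basis is not open, and the shadow is unchanged.

(iii) *A new index $j$ enters, $p\in\alpha$, and $J\cup\{j\}=[m]$.* Until a new variable vanishes we have $g=g_j\mathbf 1_j$, and therefore
$$w_p=-\varphi=e_jg_j\le0,\qquad u_j=\hat u_j+te_j+(H^{-1})_{jj}\,w_p/e_j.$$
On each piece, $w_p$ is an increasing function of $z_p$, because its slope is a Schur complement in $M$. Thus $z_p$ increases with $u_j$.

If a new variable vanishes, then $z_p\to0$ afterwards by (7) and beforehand by monotonicity. The conclusion of (ii) then holds. Otherwise the cycle ends at an open basis with $w_p=0$. By Lemma 1, its limit is the major cycle of $Q$ in which $p$ enters. We call such a cycle an *opening*.

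This proves the claim. Taking $z$ optimal for $Q$ and $u=u^0+te$ shows that the optimal value of $Q'$ is at most that of $Q$ plus $o(1)$. Hence the final shadow is optimal for small $\tau$. The shadows thus form a run of $Q$, in which the entries of $p$ correspond exactly to the openings.

*Step 3: the reset.* We show that a cycle in which $p$ leaves the shadow ends with $p\notin\alpha$ and $J=J_0$. Such a cycle is of type (i). Let $r$ be its entering index.

Until the first new variable vanishes, $u=\hat u+te$. At that moment $t$ is decreasing, and $t<t_0$ by (R1). Consider the stretch from this moment until the next deletion of an old index other than $p$, or until the end of the cycle if there is none.

Eliminating the old basic variables other than $z_p$ gives $w_p=c_0+c_1z_r+c_2z_p$ on this stretch, with $c_2>0$. While $p$ is basic, (6) yields
$$(c_2\tau+\rho_J)\,t=-c_0-\kappa_J-c_1z_r.$$
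The direction in which $t$ moves is thus independent of $J$, so $t$ keeps decreasing. By (R2), as long as $p$ is basic we have $J\supseteq J_0$ and $|w_p|=|\varphi|<\underline w/2$.

The end of the stretch tends to the end of the piece that follows the deletion of $p$ in the cycle of $Q$. Nondegeneracy gives $w_p\ne0$ there, and hence $|w_p|\ge\underline w$. So $p$ must be deleted during the stretch. At that moment $t=0$ and $u^J(0)\ge0$, so $J=J_0$ by (R3). The vector $u$ stays fixed for the rest of the cycle.

*Step 4: the cost of an opening.* Consider the period that ends with an opening and begins after the preceding reset, or at the start of the run if there is none. It begins with $p\notin\alpha$ and $J=J_0$. By (R4), no new variable can enter before $p$ does. If $p$ enters at least twice, the period contributes at least $2a$.

Suppose that $p$ enters only once. It then stays basic until the opening. While it is entering, $\varphi$ is nondecreasing, starts above $-\underline w/2$, and is at most $-w_p$. Thus $|\varphi|\le\overline w$, and (5) shows that $J$ remains $J_0$. Afterwards $\varphi=-w_p$.

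We show by induction that $J$ follows a simplex run on $P$ until an unbounded edge is selected. Let $J$ be a feasible basis of $P$ with vertex $x$. When an old index enters, (5) keeps $u$ near $x$, so $J$ does not change.

Now let a new index $j$ enter, with edge direction $\delta$. The cycle is of type (ii), because $\dim P\ge2$. The shadow omits $p$, so $|\varphi|\ge\underline w-o(1)$ throughout the cycle. Initially $t=\varphi+\gamma^\top(u-\hat u)>0$, so (3) and (5) show that $\varphi$ is positive.

By (5), the condition $g_j<0$ now forces $\gamma^\top\delta>0$, and $g_j$ stays negative on the first piece while $u_j\le U$. Suppose that the edge is bounded, with other endpoint $x'$ and basis $J'$. By (5), the first variable to vanish is the one that leaves in the linear simplex pivot, and this happens near $x'$.

The next piece heads towards the basic solution of $(\alpha,J')$. There $F$ is smaller still, so (5) applies and $u$ is again near $x'$. Both ends of this piece are positive on $J'$. No further new variable is deleted, and the cycle ends with $J=J'$. This completes the induction.

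An opening requires $|J|=m-1$, which no basis of $P$ satisfies. An unbounded edge must therefore be selected first. By then marked variables have entered at least $B$ times, so the period contributes at least $Bb$.

The periods are disjoint. In each of them, entries of $p$ and of new variables have total weight at least $\omega_p$. All other entries of the shadow run are entries of the same variables in $Q'$. This proves the lemma. □

Repeated substitution makes the unmarked variables cost only a constant factor in the dimension.

**Theorem 1.** Let $s>1$. If $A(k)=O(k^s)$, then $D(n)=O(n^s)$. Otherwise $D(n)=\Omega(n^s)$, and the instances can be taken rational.

*Proof.* The first assertion is Lemma 2. For the second, put $\theta\triangleq2^{-1/s}$. Since $A(k)/k^s$ is unbounded, Proposition 2 gives, for some $k$, a $k$-gadget of length
$$B\ge\Big(\frac{k}{1-\theta}\Big)^s.$$
Fix this gadget, and let $m$ be its number of variables.

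Each variable will have a *size* $\sigma\ge0$ and weight $\sigma^s$. Start with the one-variable problem $f(z)=\frac12z^2-z$, the empty basis, and size $X>1$. Its cost is $X^s$.

While some variable has size $\sigma>1$, apply Lemma 3 to it. Give it the new size $\theta\sigma$, give each marked variable size $(1-\theta)\sigma/k$, and give the other new variables size zero. The lemma applies because
$$2(\theta\sigma)^s=\sigma^s\qquad\text{and}\qquad B\big((1-\theta)\sigma/k\big)^s\ge\sigma^s.$$
The cost therefore stays at least $X^s$.

The sizes always sum to $X$, and every positive size is at least $(1-\theta)/k$. Each substitution adds $k$ variables of positive size. Hence there are at most $X/(1-\theta)$ substitutions, and the final problem has at most $1+mX/(1-\theta)$ variables.

All its weights are at most one, so every run has at least $X^s$ major cycles. For large $n$, take $X=(1-\theta)(n-1)/m$. □

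**Theorem 2.** For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds for all $n\ge1$. Some rational, nondegenerate, strictly convex problem (1) with at most $n$ variables has a feasible basis from which the DvPW algorithm needs at least $c_\epsilon n^{2-\epsilon}$ major cycles under every entering rule.

*Proof.* By Proposition 1, $A(k)/k^{2-\epsilon}$ is unbounded. Apply Theorem 1 with $s=2-\epsilon$. □

## 4. Some Consequences

4.1. **Polynomial rules and the abstract Hirsch problem.** Theorem 1 identifies the growth exponent of $D$ without determining its value.

**Proposition 3.** We have $D(n)\le n^{O(\log n)}$ and
$$\lim_{n\to\infty}\frac{\log D(n)}{\log n}=\limsup_{k\to\infty}\frac{\log A(k)}{\log k}\in[2,\infty].$$
Suppose that some entering rule solves every nondegenerate problem (1), from every feasible basis, in an expected number of pivots polynomial in $n$. Then the combinatorial polynomial Hirsch conjecture holds.

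*Proof.* The first bound follows from Lemma 2 and Proposition 1. The upper limit on the right is at least 2 by Proposition 1. Applying Theorem 1 to exponents $s>1$ on either side of it gives the equality.

A rule as described makes $D$ polynomially bounded, and hence $A$ as well. A connected layer family has at most $A(k)+1$ layers. □

In the other direction, any counterexample to that conjecture would give a superpolynomial lower bound for every entering rule from a prescribed basis.

4.2. **Nonnegative least squares.** Write $M=E^\top E$ and $q=-E^\top b$ with $E$ nonsingular. After selecting $r$, the Lawson–Hanson algorithm moves towards $z^{\alpha\cup\{r\}}$, deletes the first variable that reaches zero, and repeats. This is the major cycle of Section 3. Theorem 2 therefore holds for that algorithm with any selection rule, when it is warm-started from a prescribed passive set.

4.3. **Starting at the origin.** The next observation explains why the starting basis must be prescribed.

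**Proposition 4.** Let $z^*$ solve (1). From the empty basis there is a run with exactly $|\operatorname{supp}(z^*)|$ pivots.

*Proof.* We use induction on the size of $\sigma\triangleq\operatorname{supp}(z^*)$, the empty case being trivial. For $i\in\sigma$, let $f_i$ be the minimum of $f$ over nonnegative vectors supported in $\sigma\setminus\{i\}$. Choose $i$ with $f_i$ least, and let $y$ be the corresponding minimizer. Since $y\ne z^*$, we have $w_i<0$ at $y$.

By the choice of $i$, every nonnegative vector supported in $\sigma$ with value below $f_i$ is positive on all of $\sigma$. Increasing $y_i$ slightly gives such a vector, so $\operatorname{supp}(y)=\sigma\setminus\{i\}$. For the same reason, the major cycle in which $i$ enters at $y$ deletes no index, and it ends at $z^*$. The induction hypothesis, applied to the variables in $\sigma\setminus\{i\}$, supplies the run to $y$. □

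This run is found by solving subproblems of (1), so the proposition gives no practical rule.

## 5. Conclusions

No entering rule gives the DvPW algorithm a linear pivot bound from all feasible bases: almost quadratically many pivots can be necessary. The best possible exponent equals that of set graphs, so strict convexity and the simple form of the constraints do not lower it.

We have not decided whether this exponent is 2, a larger number, or infinite. It also remains open whether the lower bound holds for data of polynomial encoding length. Finally, the argument gives no superlinear bound for LPs, because the reset in Lemma 3 relies on deleting many variables in one major cycle.

## References

[1] Bach, E., Disser, Y., Huiberts, S., and Mosis, N. (2025). An unconditional lower bound for the active-set method in almost-linear programming. *arXiv:2507.16648*.

[2] Cottle, R. W., Pang, J. S., and Stone, R. E. (2009). *The Linear Complementarity Problem*. SIAM.

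[3] Dantzig, G. B. (1963). *Linear Programming and Extensions*. Princeton University Press.

[4] De Loera, J. A., Haddock, J., and Rademacher, L. (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49(1):138–169.

[5] Disser, Y. and Mosis, N. (2025). An unconditional lower bound for the active-set method on the hypercube. *arXiv:2502.18019*.

[6] Disser, Y. and Mosis, N. (2026). Wolfe's minimum-norm-point method generalizes the simplex method. *arXiv:2611.12680*.

[7] Eisenbrand, F., Hähnle, N., Razborov, A., and Rothvoß, T. (2010). Diameter of polyhedra: limits of abstraction. *Mathematics of Operations Research*, 35(4):786–794.

[8] Fujishige, S., Kitahara, T., and Végh, L. A. (2022). An update-and-stabilize framework for the minimum-norm-point problem. *arXiv:2211.02560*.

[9] Han, S., Zhang, X., and Pang, J. S. (2023). On the number of pivots of Dantzig's simplex methods for linear and convex quadratic programs. Preprint.

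[10] Kalai, G. (1992). Upper bounds for the diameter and height of graphs of convex polyhedra. *Discrete & Computational Geometry*, 8:363–372.

[11] Kalai, G. and Kleitman, D. J. (1992). A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society*, 26(2):315–316.

[12] Kitahara, T. and Mizuno, S. (2013). A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming*, 137:579–586.

[13] Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press.

[14] Lawson, C. L. and Hanson, R. J. (1974). *Solving Least Squares Problems*. Prentice-Hall.

[15] Santos, F. (2012). A counterexample to the Hirsch conjecture. *Annals of Mathematics*, 176(1):383–412.

[16] Santos, F. (2013). Recent progress on the combinatorial diameter of polytopes and simplicial complexes. *TOP*, 21(3):426–460.

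[17] Todd, M. J. (1980). The monotonic bounded Hirsch conjecture is false for dimension at least 4. *Mathematics of Operations Research*, 5(4):599–601.

[18] Van de Panne, C. and Whinston, A. (1964). Simplicial methods for quadratic programming. *Naval Research Logistics Quarterly*, 11(3-4):273–302.

[19] Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603.
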